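# Constant Rate Cascades: Order-Optimal Mistake Bounds on Every Window Among Linear-Span Learners with k Weight Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of mistakes that an online classifier makes on a window of patterns separable with margin $\gamma$, when the data preceding the window are arbitrary and all patterns lie in the unit ball. We consider every deterministic learner which stores $k$ weight vectors, updates them within the span of the old vectors and the current pattern, and predicts by any function of their inner products with that pattern. In dimension at least $2k+2$ we prove that each such learner is matched by a cascade of at most $k$ Perceptron-like units with constant rates. The match is within an absolute constant factor and holds simultaneously for all $\gamma\le 1/20$. It follows that no fixed $k$ gives a finite window bound for every margin. The best bound of the form $K/\gamma^2$ for all $\gamma\ge\gamma_0$ has $K=\Theta(\gamma_0^{-1/k})$. A cascade which grows logarithmically with its number of mistakes predicts with a single hyperplane and makes at most $306/\gamma^2$ mistakes on every window, without knowing $\gamma$. A soft margin extension is also given.

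## 1 Introduction

A learning machine which stays in service for a long time should learn as readily late in its life as it did at the start. Rosenblatt's Perceptron [18] does not. On patterns of length at most 1 and margin $\gamma$ it makes at most $1/\gamma^2$ mistakes [17], and it needs no knowledge of $\gamma$. This guarantee, however, is counted from the first round. Once the weight vector has grown long, a new stretch of data can cost many mistakes, however large its margin.

Tsampouka and Shawe-Taylor [19] organised Perceptron-like algorithms by the quantity responsible for this behaviour, the effective learning rate, and kept it constant in their algorithm CRAMMA. Their convergence theorem needs a rate below about $2\gamma$, so something must be known about the margin in advance. Control of the effective rate has since been proposed [16] as a remedy for the loss of plasticity observed in deep networks [6]. One would like to know whether a better schedule, a momentum term or a nonlinear network could combine the advantages of constant and decreasing rates.

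We show that, up to a constant factor, nothing improves on constant rates among deterministic learners which keep $k$ weight vectors and update them within a linear span. In dimension at least $2k+2$, every such learner is matched by a Constant Rate Cascade with at most $k$ vectors. The comparison concerns the worst-case number of mistakes on a separable window, and it holds for all margins $\gamma\le1/20$ at once. This determines how many vectors a given window guarantee requires. The growing version of the cascade attains the order of Novikoff's bound on every window, with no dependence on time.

Bounded weight vectors with tuned rates are a standard way of tracking a changing target [10,13]. Combining logarithmically many time scales is also well established, both in online optimisation [9,5,21] and in models of synaptic memory [2]. The interval regret bound of [11], applied to the mistaken rounds, gives a linear classifier with $O(\gamma^{-2}\ln t)$ mistakes on a window ending at time $t$. The shifting version of Weighted Majority [14], run over a grid of rates, avoids the logarithm, but it predicts by a vote rather than by a hyperplane. Lu and Hazan [15] use doubly logarithmically many learners at the price of a worse exponent, and prove a limitation of the recursion used in their analysis. Our lower bound applies to the whole class of learners just described. To our knowledge, neither this bound nor the time-independent guarantee for a single hyperplane appears in the published literature.

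Section 2 defines the learners and the performance measure. The cascade is described and analysed in Sect. 3, and its optimality is proved in Sect. 4. Section 5 treats the soft margin, and Sect. 6 concludes.

## 2 Taxonomy of Learners with Several Weight Vectors

In round $t$ the learner receives an instance $x_t\in\mathbb R^n$ with $\|x_t\|\le1$, makes a prediction and is told the label $l_t=\pm1$. We consider hyperplanes through the origin and write $y_t=l_tx_t$ for the reflected pattern. A *window* is a set of consecutive rounds. It *has margin* $\gamma$ if some unit vector $u$ satisfies $u\cdot y_t\ge\gamma$ throughout it. Nothing is assumed about the other rounds, and the learner is not told where a window begins.

The *window bound* $F(\gamma)$ of a deterministic learner is the supremum of its number of mistakes on a window with margin $\gamma$, taken over all sequences and all such windows. It may be infinite.

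We classify learners by the number of vectors that they store. A *$k$-vector learner* holds, before round $t$, a subspace $V_t$ of dimension at most $k$ and a function $h_t:V_t\to\{-1,0,1\}$. It predicts $h_t(P_tx_t)$, where $P_t$ is the orthogonal projection onto $V_t$. A prediction of 0 is always a mistake. Its update must satisfy the linear-span condition

$$V_{t+1}\subseteq V_t+\mathbb R x_t\ .\tag{1}$$

Subject to (1), $V_{t+1}$ and $h_{t+1}$ may be any deterministic functions of the entire past. Computation is not restricted.

The case $k=1$ contains all four categories of [19], with arbitrary learning rates, normalisations and misclassification conditions. In particular it contains the Perceptron, ALMA$_2$ [8] and CRAMMA. Adding a running average or a momentum term gives $k=2$.

A network of any depth, whose input enters through a fully connected layer of $k$ units, is a $k$-vector learner when trained by online gradient descent. This is because the gradient with respect to the weights of each of these units is a multiple of $x_t$ (cf. [20]). Weight decay and renormalisation preserve (1). Coordinatewise methods such as Adam, and the injection of fresh random vectors, are not covered.

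The two kinds of effective learning rate in [19] behave very differently on windows. After $m$ mistakes on unit patterns orthogonal to its weight vector $a$, the Perceptron has $\|a\|=\sqrt m$. Repeating the pattern $-a/\|a\|$ then causes at least $\sqrt m$ mistakes, so $F(\gamma)=\infty$ for all $\gamma\le1$. Consider instead the constant rate update

$$a\leftarrow\frac{a+\eta y}{\max\{1,\|a+\eta y\|\}}\qquad\text{whenever }a\cdot y\le0\ .\tag{2}$$

This is the CRAMMA update with zero threshold and with the ball in place of the sphere. On a window with margin $\gamma\ge\eta$, each mistake lowers $\|a-u\|^2$ by at least $2\eta\gamma-\eta^2\ge\eta\gamma$. Hence $F(\gamma)\le4/(\eta\gamma)$ for $\gamma\geq\eta$. For much smaller margins there is no guarantee.

We count mistakes rather than margin errors because a fixed fraction of the maximum margin cannot be secured on all windows. To see this, take the patterns $y_\pm=(\gamma,\pm\sqrt{1-\gamma^2})$. A run of either one has margin 1, and a unit vector with margin above $2\gamma$ on one of them misclassifies the other. A linear learner which eventually attains such a margin on every run can therefore be made to err infinitely often on a sequence with margin $\gamma$.

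## 3 The Constant Rate Cascade Algorithm CRC$_k$

The cascade has $k$ levels. Level $j$ keeps a vector $a_j$ in the unit ball and has a constant rate $\eta_j$. Its update is that of (2), except that the step is multiplied by the relative violation $s_j$ of the condition $a_j\cdot y\ge\eta_j$. This is the relaxation step of [1,4].

The vectors are combined into one hyperplane by a chain of pairwise mixtures. Chains in which a fast learner is allowed to cost the slower ones very little go back to Kapralov and Panigrahy [12]. In our chain, level $j$ keeps a scalar credit $c_j$, which grows when a mistake benefits the slower levels instead of itself. When the credit exceeds 1, the level shuts out all slower ones. This is what makes its guarantee independent of their number and of the past. The algorithm is given in Fig. 1, where $z^+=\max\{z,0\}$.

```
Require: rates η_1, ..., η_k with 0 < 2η_j ≤ 3^(-j)
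Define:  ε_j = 2^(-j-1),  Λ_j = 4^(j+1)
Initialisation: a_j = 0, c_j = 0 for all j
for each round do
  v_(k+1) = 0
  for j = k down to 1 do
    if c_j > 1 then v_j = a_j/η_j
    else v_j = (c_j⁺ a_j/η_j + v_(j+1)) / (1 + c_j⁺)
  predict sgn(v_1·x), receive the label l, set y = l x
  if v_1·y ≤ 0 then
    b_1 = 1
    for j = 1 to k do
      s_j = (1 − a_j·y/η_j)⁺
      if c_j > 1 then b_(j+1) = 0
      else b_(j+1) = (b_j + c_j⁺ (b_j − s_j))⁺
      c_j = c_j + (b_(j+1) − (1 − ε_j) b_j)/Λ_j
      a_j = (a_j + η_j s_j y) / max{1, ‖a_j + η_j s_j y‖}
```

**Fig. 1.** The Constant Rate Cascade CRC$_k$

CRC$_k$ is a $k$-vector learner. We also define CRC$_\infty$, which has $2\eta_j=3^{-j}$, starts with no levels, and appends level $j$ after its $2^j$-th mistake. After $m\geq 1$ mistakes it stores at most $\log_2m$ vectors.

**Theorem 1.** *Consider a window with margin $\gamma$, and let $j$ be the least index with $2\eta_j\le\gamma$, assuming that there is one. The number $N$ of mistakes of* CRC$_k$, $k\le\infty$, *on this window satisfies*

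$$N\le\frac{51}{\eta_j\gamma}\ .\tag{3}$$

*In particular,* CRC$_\infty$ *has $F(\gamma)\le306/\gamma^2$ for every $\gamma\in(0,1]$.*

*Proof.* Only mistakes change the state, so all sums below run over the mistakes in the window. We first assume that levels $1,\dots,j$ are present throughout.

We claim that at each mistake and for each level $i$

$$0\le b_i\le2^{i-1}\ ,\qquad b_i\le(1-v_i\cdot y)^+\ .\tag{4}$$

The first statement follows from $b_{i+1}\le2b_i$. The second holds for $i=1$ because $v_1\cdot y\le0$. Assume it for $i$, and suppose that $b_{i+1}>0$. Then $c_i\le1$ and $b_i>0$, and therefore

$$b_{i+1}=(1+c_i^+)b_i-c_i^+s_i\le(1+c_i^+)(1-v_i\cdot y)-c_i^+\Big(1-\frac{a_i\cdot y}{\eta_i}\Big)=1-v_{i+1}\cdot y\ .$$

This proves (4). In particular, $s_i\ge b_i$ whenever $c_i>1$.

The change in the credit at a mistake satisfies $|\Delta c_i|\le2b_i/\Lambda_i\le\epsilon_i/2$. It is nonnegative if $c_i\le0$ and nonpositive if $c_i>1$. Thus at all times

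$$-\epsilon_i/2\le c_i\le1+\epsilon_i/2\ .\tag{5}$$

Summing the credit update gives $\sum b_{i+1}\ge(1-\epsilon_i)\sum b_i-\frac54\Lambda_i$. Since $\sum b_1=N$ and $\prod_i(1-\epsilon_i)\ge\frac12$, we obtain

$$\sum b_j\ge\frac N2-\frac53\,4^j\ .\tag{6}$$

Next we bound $\sum b_j$ in terms of $\sum s_j$. Drop the index $j$ and put

$$\phi(c)=\int_0^c\frac{d\zeta}{\zeta^++\epsilon}\ .$$

If $c\le1$, then $\Lambda\Delta c\ge(c^++\epsilon)b-c^+s\ge(c^++\epsilon)(b-s)$. Because $|\Delta c|\le\epsilon/2$, the mean value theorem gives $\Delta\phi=\theta\,\Delta c/(c^++\epsilon)$ with $\frac23\le\theta\le2$. Hence

$$\Lambda\Delta\phi\ge\tfrac23b-2s\ .\tag{7}$$

If $c>1$, then $\phi'\le1$ along the step and $s\ge b$. Thus $\Lambda\Delta\phi\ge-b\ge b-2s$, and (7) holds again.

On the interval (5) the function $\phi$ varies by $\frac12+\ln(2^{j+1}+\frac32)\le j+2$. Summing (7) yields $\sum b_j\le3\sum s_j+6(j+2)4^j$. Together with (6) this gives $N\le6\sum s_j+(12j+28)4^j$.

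For CRC$_\infty$ we omit from the sums the mistakes, at most $2^j$ of them, made before level $j$ was appended. Since $(12j+28)4^j+2^j\le18\cdot9^j$, in all cases

$$N\le6\sum s_j+18\cdot9^j\ .\tag{8}$$

Finally, if $s_j>0$ then $a_j\cdot y=\eta_j(1-s_j)$. Projection onto the ball does not increase the distance to a unit vector $u$. The update therefore lowers $\|a_j-u\|^2$ by at least

$$2\eta_js_j(u\cdot y-\eta_j)+\eta_j^2s_j^2\ .\tag{9}$$

When $u\cdot y\ge\gamma\ge2\eta_j$, this is at least $\eta_j\gamma s_j$. As $\|a_j-u\|^2\le4$, we get $\sum s_j\le4/(\eta_j\gamma)$.

By the minimality of $j$ we have $\gamma\le3^{1-j}$, so $18\cdot9^j\le27/(\eta_j\gamma)$. Now (8) gives (3). For CRC$_\infty$ we also have $\gamma\le6\eta_j$, which gives the last assertion. □

*Remark 1.* For $k=1$ the cascade is unnecessary, since the plain rule (2) already satisfies (3).

## 4 Optimality of Constant Rates

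We now construct sequences which are hard for all $k$-vector learners. Every pattern is orthogonal to the stored vectors, but carries weak signals along $k+1$ target directions, which are renewed on $k+1$ different time scales. To interrupt a signal, the learner must turn its subspace towards the corresponding target. Roughly speaking, this takes one stored direction per time scale, and there is one time scale too many.

For a linear map $X$ with singular values $\sigma_1\ge\sigma_2\ge\dots$ we write

$$\mathrm{vol}_i(X)=\sigma_1\cdots\sigma_i\ ,\qquad \mathrm{vol}_0(X)=1\ ,\qquad \|X\|_*=\sum_l\sigma_l\ .$$

We use two standard facts [3]. Horn's inequality states that $\mathrm{vol}_i(XY)\le\mathrm{vol}_i(X)\,\mathrm{vol}_i(Y)$. Mirsky's inequality states that $\sum_l|\sigma_l(X)-\sigma_l(Y)|\le\|X-Y\|_*$. For contractions $X$ and $Y$ the latter implies

$$|\mathrm{vol}_i(X)-\mathrm{vol}_i(Y)|\le\|X-Y\|_*\ .\tag{10}$$

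**Theorem 2.** *Let $1=L_0,w_1,L_1,\dots,w_k,L_k,w_{k+1}$ be positive integers, each dividing the next. Let $\mu_1,\dots,\mu_{k+1}>0$ satisfy*

$$20\mu_j\sqrt{L_{j-1}}\le1\qquad(j\le k+1)\ ,\tag{11}$$

$$\mu_{j+1}\le\mu_j/3\ ,\qquad L_j\ge\max\{100w_j,\ (20\mu_jw_j)^2\}\qquad(j\le k)\ .\tag{12}$$

*For every $k$-vector learner in dimension $n\ge2k+2$ there is a sequence of $w_{k+1}$ labelled unit instances on which it errs in every round, and which contains, for some $j$, a window of length $w_j$ with margin $\mu_j$.*

*Proof.* **1. The sequence.** Put $L_{k+1}=w_{k+1}$ and $\gamma_j=2\mu_j$. Divide the rounds into consecutive *$j$-phases* of length $w_j$, and also into consecutive *$j$-blocks* of length $L_j$. By divisibility these partitions are nested.

We maintain orthonormal targets $u_1,\dots,u_{k+1}$. Let $H_j$ be the orthogonal complement of $u_{j+1},\dots,u_{k+1}$, so that $H_{k+1}=\mathbb R^n$. At the start of each $j$-phase choose a new unit vector $u_j\in H_j$ orthogonal to the current $V_t$, treating larger $j$ first. The space $H_j$ is then fixed during each $j$-block.

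Let $U_t^j$ be the projection of $V_t$ onto $H_j$. A vector of $H_j$ is orthogonal to $U_t^j$ exactly when it is orthogonal to $V_t$. Let $p_t^j$ be the projection of $u_j$ onto $U_t^j$, and put $q_t^j=u_j-p_t^j$. Call level $j$ *open* in round $t$ if $\|p_t^j\|\le\frac12$. Set $\xi_t^j=\gamma_j$ if it is open, and $\xi_t^j=0$ otherwise.

Choose a unit vector $z_t^0\in H_0$ orthogonal to $V_t$. This choice and that of the targets are possible because $n\ge2k+2$. For $j=1,\dots,k+1$ put

$$z_t^j=\alpha_t^j\,z_t^{j-1}+\xi_t^j\frac{q_t^j}{\|q_t^j\|^2}\ ,\qquad\alpha_t^j=\Big(1-\frac{(\xi_t^j)^2}{\|q_t^j\|^2}\Big)^{1/2}\ ,\tag{13}$$

where $z_t^j=z_t^{j-1}$ if $\xi_t^j=0$. Inductively $z_t^{j-1}$ is orthogonal to $u_j$ and to $U_t^j$, and hence to $q_t^j$. So $z_t^j$ is a unit vector of $H_j$, orthogonal to $U_t^j$, with $u_j\cdot z_t^j=\xi_t^j$.

We take $y_t=z_t^{k+1}$, choose a label $l_t\ne h_t(0)$, and present $x_t=l_ty_t$. Since $P_tx_t=0$, every round is a mistake.

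**2. Basic relations.** An interval $[r,t)$ of rounds passes through the states $V_r,\dots,V_t$. We always project its final state using the targets in force during the interval.

Let $Q_j=I-u_ju_j^{\mathsf T}$. From (13) and $Q_jq_t^j=-Q_jp_t^j$ we obtain

$$Q_jz_t^j=\alpha_t^jz_t^{j-1}+g_t^j\ ,\qquad g_t^j\in U_t^{j-1}\ ,\qquad\|g_t^j\|\le\gamma_j/\sqrt3\ .\tag{14}$$

The norm bound uses $\|Q_jp_t^j\|=\|p_t^j\|\,\|q_t^j\|$ and the fact that $g_t^j=0$ unless the level is open. Starting from (1) and applying (14) downwards in $j$, we find

$$U_{t+1}^j\subseteq U_t^j\oplus\mathbb Rz_t^j\ .\tag{15}$$

Within a $j$-phase, therefore, $\|p_{t+1}^j\|^2\le\|p_t^j\|^2+(\xi_t^j)^2$. The phase starts with $p^j=0$, and $\gamma_j^2L_{j-1}\le0.01$ by (11). Consequently

$$\|p_t^j\|^2\le0.26\ ,\quad\text{and }\|p_t^j\|^2\text{ grows by at most }0.01\text{ in }L_{j-1}\text{ rounds.}\tag{16}$$

Let $\Pi_t^j$ be the orthogonal projection onto $U_t^j$. For $[r,t)$ inside a $j$-block define the contraction

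$$B_{r,t}^j=\Pi_r^j\,\Pi_{r+1}^j\cdots\Pi_t^j\ .$$

It measures how much of the state at time $t$ is inherited from time $r$. Its rank is at most $k$, and $B_{r,t}^j=B_{r,\tau}^jB_{\tau,t}^j$.

For $e\in U_t^j$ write $e_\tau=B_{\tau,t}^je$. By (15) there are linear functionals $\lambda_\tau$ with

$$e_{\tau+1}=e_\tau+\lambda_\tau(e)z_\tau^j\ ,\qquad\sum_{\tau=r}^{t-1}\lambda_\tau(e)^2=\|e\|^2-\|e_r\|^2\ .\tag{17}$$

If $[r,t)$ lies in one $j$-phase, we take inner products with $u_j$ and apply the Cauchy–Schwarz inequality. This gives

$$|e\cdot u_j|\le\|e_r\|\,\|p_r^j\|+\gamma_j\sqrt{(t-r)\big(\|e\|^2-\|e_r\|^2\big)}\ .\tag{18}$$

**3. Choice of a phase.** Call a $j$-block $[r,t)$ *persistent* if $\mathrm{vol}_{k+1-j}(B_{r,t}^j)\ge\frac12$. The unique $(k+1)$-block is persistent. No 0-block is persistent, because the rank is at most $k$. Fix the least $j$ for which a persistent $j$-block exists, and put $i=k+1-j$. Then $j\ge1$, and no $(j-1)$-block is persistent.

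By Horn's inequality, the persistent block contains a $j$-phase $[t_0,t_1)$ with $\mathrm{vol}_i(B_{t_0,t_1}^j)\ge2^{-w_j/L_j}$. Put $\delta=1-\mathrm{vol}_i(B_{t_0,t_1}^j)^2$. Then $\delta\le1.4\,w_j/L_j$, and $\delta=0$ if $j=k+1$. From (12),

$$\delta\le0.014\ ,\qquad\gamma_j^2w_j\delta\le0.014\ .\tag{19}$$

Horn's inequality also shows that every subinterval $[r,t)$ of this phase satisfies

$$\mathrm{vol}_i(B_{r,t}^j)^2\ge1-\delta\ .\tag{20}$$

We shall prove that level $j$ is open throughout this phase. In the next two steps we drop the index $j$ and mark objects of level $j-1$ by a prime.

**4. Comparison of two levels.** We claim that every $(j-1)$-block $[r,t)$ in the phase satisfies

$$\mathrm{vol}_{i+1}(B_{r,t})<\tfrac23\ .\tag{21}$$

Suppose not. Let $S\subseteq U_t$ be spanned by the first $i+1$ right singular vectors of $B_{r,t}$. Define contractions on $S$ by

$$Xe=QB_{r,t}e\ ,\qquad Ye=B'_{r,t}Qe\ .$$

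By (14) and (17), $\Pi'_\tau Qe_{\tau+1}=Qe_\tau+\lambda_\tau(e)g_\tau$. Applying $B'_{r,\tau}$ and telescoping, we get

$$Ye-Xe=\sum_{\tau=r}^{t-1}\lambda_\tau(e)\,B'_{r,\tau}\,g_\tau\ .$$

Summing (17) over the singular basis of $S$ gives

$$\sum_\tau\|\lambda_\tau|_S\|^2=\sum_{l\le i+1}\big(1-\sigma_l(B_{r,t})^2\big)\le-2\ln\mathrm{vol}_{i+1}(B_{r,t})<1\ .$$

Thus $Y-X$ is a sum of $L_{j-1}$ maps of rank at most one, and

$$\|Y-X\|_*\le\gamma\sqrt{L_{j-1}/3}<0.058\ .$$

On a subspace $Z\subseteq U_r$, the map $Q$ multiplies volume by $(1-\|P_Zu\|^2)^{1/2}$, where $P_Z$ is the projection onto $Z$. By (16) this factor is at least $\sqrt{0.74}>0.86$. Hence $\mathrm{vol}_{i+1}(X)>0.573$, and (10) gives

$$\mathrm{vol}_{i+1}(B'_{r,t})\ge\mathrm{vol}_{i+1}(Y)>0.573-0.058>\tfrac12\ .$$

The $(j-1)$-block would then be persistent. This contradiction proves (21).

**5. The level stays open.** Let $[r,t)$ again be a $(j-1)$-block in the phase. By (20) and (21),

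$$\sigma_{i+1}(B_{r,t})^2\le\frac{4}{9(1-\delta)}\ .\tag{22}$$

Let $E\subseteq U_t$ be spanned by the first $i$ right singular vectors of $B_{t_0,t}$. By (20), every unit vector $e\in E$ satisfies $\|e_r\|^2\ge\|e_{t_0}\|^2\ge1-\delta$. Apply (18) on $[t_0,t)$, where $p_{t_0}=0$. With (19) this gives

$$(e\cdot u)^2\le0.014\ .\tag{23}$$

Now let $f\in U_t$ be a unit vector orthogonal to $E$. The function $\nu(e)=(\|e\|^2-\|e_r\|^2)^{1/2}$ is a seminorm, and it is at most $\sqrt\delta$ on unit vectors of $E$. So $\nu^2\le\delta+\nu(f)^2$ on unit vectors of the $(i+1)$-dimensional space $E\oplus\mathbb Rf$.

The max–min characterisation of singular values then gives $\sigma_{i+1}(B_{r,t})^2\ge\|f_r\|^2-\delta$. By (19) and (22), $\|f_r\|^2<0.465$. Using (16) and (18),

$$|f\cdot u|\le\sqrt{0.465\cdot0.26}+0.1<0.45\ .\tag{24}$$

Splitting $p_t$ into its components in $E$ and orthogonal to $E$, we obtain from (23) and (24)

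$$\|p_t\|^2\le0.014+0.45^2<0.22\ .$$

This holds at the end of every $(j-1)$-block of the phase, and $p_{t_0}=0$. By (16), $\|p_\tau\|^2<0.23$ throughout the phase. Hence the level is always open.

**6. The margin.** During the phase $u_j\cdot z_t^j=2\mu_j$. For $l>j$ we have $u_j\perp u_l$. Then (14) and $\gamma_l\le0.1$ give

$$|u_j\cdot z_t^l-u_j\cdot z_t^{l-1}|\le(1-\alpha_t^l)+\|g_t^l\|\le\tfrac43\gamma_l^2+\frac{\gamma_l}{\sqrt3}\le2\mu_l\ .$$

By (12), $\sum_{l>j}2\mu_l\le\mu_j$. Therefore $u_j\cdot y_t\ge\mu_j$ in all $w_j$ rounds of the phase. □

We can now read off from any learner a set of constant rates which does as well as that learner.

**Theorem 3.** *Let $F$ be the window bound of a $k$-vector learner in dimension $n\ge2k+2$. There is a Constant Rate Cascade with at most $k$ levels whose window bound satisfies*

$$F_{\rm CRC}(\gamma)\le10^5\,F(\gamma)\qquad\text{for all }0<\gamma\le\tfrac1{20}\ .\tag{25}$$

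*Proof.* We first note that

$$F(\gamma)\ge\frac1{4\gamma^2}\qquad(\gamma\le\tfrac1{20})\ .\tag{26}$$

To see this, run the construction (13) with a single target and signal $\gamma$. Then $\|p_t\|^2\le(t-1)\gamma^2$, so the level is open for at least the first $1/(4\gamma^2)$ rounds.

Put $L_0=1$ and $\beta_0=\frac1{20}$. Given $L_{j-1}$ and $\beta_{j-1}=1/(20\sqrt{L_{j-1}})$, define

$$\Phi_j=\inf_{0<\gamma\le\beta_{j-1}}\gamma F(\gamma)\ .$$

This is positive by (26). Stop if $\Phi_j=\infty$. Otherwise choose $\mu_j\le\beta_{j-1}$ with $\mu_jF(\mu_j)\le2\Phi_j$. Let $w_j$ be the least multiple of $L_{j-1}$ exceeding $F(\mu_j)$, and set

$$L_j=w_j\lceil400\mu_j^2w_j\rceil\ ,\qquad\beta_j=\frac1{20\sqrt{L_j}}\ .$$

By (26), $L_{j-1}\le F(\mu_j)/100$ and $400\mu_j^2w_j\ge100$. It follows that $w_j\le1.01F(\mu_j)$ and $L_j\le1.01(20\mu_jw_j)^2$. Hence

$$\beta_j\le\frac{\mu_j}{100}\ ,\qquad\frac1{\beta_j}\le820\,\Phi_j\ .\tag{27}$$

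These choices satisfy (11) and (12). If the process ran for $k+1$ steps, Theorem 2 would produce a window with margin $\mu_j$ and $w_j>F(\mu_j)$ mistakes, which is impossible. So the process completes only $k'\le k$ steps, and

$$F(\gamma)=\infty\qquad\text{for all }\gamma\le\beta_{k'}\ .\tag{28}$$

If $k'=0$ there is nothing more to prove. Otherwise take the cascade with rates $\eta_j=\beta_j/2$ for $j\le k'$. These are admissible by (27). Let $\beta_{k'}<\gamma\le\beta_0$, and let $j\geq1$ be least with $\beta_j\le\gamma$. Then $\gamma\le\beta_{j-1}$, so $\Phi_j\le\gamma F(\gamma)$. Theorem 1 and (27) give

$$F_{\rm CRC}(\gamma)\le\frac{102}{\beta_j\gamma}\le102\cdot820\,F(\gamma)\le10^5F(\gamma)\ .$$

For smaller $\gamma$, (25) follows from (28). □

**Corollary 1.** *Consider $k$-vector learners in dimension at least $2k+2$, and let $0<\gamma_0\le\frac1{20}$.*

1. *Every such learner has $F(\gamma)=\infty$ for some $\gamma>0$.*
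2. *The infimum $K^*$ of the constants $K$ for which some learner has $F(\gamma)\le K/\gamma^2$ on $[\gamma_0,1]$ satisfies*
$$\tfrac1{820}(20\gamma_0)^{-1/k}\le K^*\le102\max\{3,\gamma_0^{-1/k}\}\ .$$
3. *Fix $K\ge306$ and $p\ge2$. As $\gamma_0\to0$, the least $k$ which permits $F(\gamma)\le K\gamma^{-p}$ on $[\gamma_0,1]$ is $\Theta(\ln(1/\gamma_0))$ if $p=2$, and $\ln\ln(1/\gamma_0)/\ln(p-1)+O(1)$ if $p>2$.*

*Proof.* The first statement is (28).

Suppose that $F(\gamma)\le K\gamma^{-p}$ on $[\gamma_0,1]$. Then $K\ge1$, and $\beta_{k'}<\gamma_0$ by (28). As long as $\beta_{j-1}\ge\gamma_0$, (27) gives

$$1/\beta_j\le820K\,(1/\beta_{j-1})^{p-1}\ .$$

Iterating up to the first $j$ with $\beta_j<\gamma_0$ yields $1/\gamma_0\le20(820K)^k$ if $p=2$. If $p>2$ it yields

$$\ln\frac1{\gamma_0}\le(p-1)^k\Big(\ln20+\frac{\ln(820K)}{p-2}\Big)\ .$$

These are the lower bounds.

For the upper bounds take $\rho\ge3$, $2\eta_0=1$ and $2\eta_j=(2\eta_{j-1})^{p-1}/\rho$. Theorem 1 gives $F_{\rm CRC}(\gamma)\le102\rho\,\gamma^{-p}$ for $\gamma\ge2\eta_k$. Choose $p=2$ and $\rho=\max\{3,\gamma_0^{-1/k}\}$ for the second statement, and $\rho=3$ for the third. □

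*Remark 2.* Let $k=1$ and $n\geq4$, and suppose that $F(\mu)<\infty$ for a single $\mu\le\frac1{20}$. Take $\mu_1,w_1,L_1,\beta_1$ as in the proof of Theorem 3. Apply Theorem 2 with $\mu_2=\beta_1$ and with $w_2$ any multiple of $L_1$. The window obtained cannot have $j=1$, so it is the whole sequence. The learner thus errs in every round of arbitrarily long sequences with margin $1/(820\mu F(\mu))$. A restriction on the margin, like the one in the convergence theorem of [19], is therefore unavoidable for every single-vector rule with such a window bound.

*Remark 3.* The dimension requirement is sharp up to a factor of two. If $n\le k$, a learner may keep $V_t=\mathbb R^n$ and simulate CRC$_\infty$, so its window bound is finite for every margin.

*Remark 4.* The construction in Theorem 2 uses only the current $V_t$ and $h_t(0)$, and its conclusion holds for every trajectory obeying (1). It therefore holds with probability one for a randomised learner whose current subspace and classifier are visible to the adversary. We make no claim about randomised learners on sequences fixed in advance.

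## 5 Soft Margin Extension

Most windows of a real data stream are not separable. Freund and Schapire [7] bounded the total number of mistakes of the Perceptron in terms of squared margin violations. The corresponding objective in [19], with extension parameter $\varDelta=1$, is $\mathcal J=(1+D^2)/\gamma^2$, where $D$ is defined below. The cascade obeys a bound of this order on every window, with no change to the algorithm.

**Theorem 4.** *Let $I$ be any window, $u$ a unit vector and $0<\gamma\le1$. Put $d_t=(\gamma-u\cdot y_t)^+$ and $D^2=\sum_{t\in I}d_t^2$. Let $j$ be the least index with $2\eta_j\le\gamma$, assuming that there is one. The number $N$ of mistakes of* CRC$_k$, $k\le\infty$, *on $I$ satisfies*

$$N\le\frac{51+6D^2}{\eta_j\gamma}\ .$$

*In particular,* CRC$_\infty$ *makes at most $306\,\mathcal J$ mistakes on $I$.*

*Proof.* The derivation of (8) and (9) did not use separability. Since $u\cdot y_t\ge\gamma-d_t$, the quantity (9) is at least

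$$2\eta_js_j(\gamma-\eta_j)+(\eta_js_j-d_t)^2-d_t^2\ \ge\ \eta_j\gamma s_j-d_t^2\ .$$

Summing gives $\sum s_j\le(4+D^2)/(\eta_j\gamma)$. We substitute this in (8) and bound $18\cdot9^j$ as in Theorem 1. □

*Remark 5.* For $\gamma\le\frac1{20}$, the cascade of Theorem 3 consequently makes at most $10^5(1+D^2)F(\gamma)$ mistakes on every window. This holds even if the learner from which it was derived has no guarantee on inseparable data.

## 6 Conclusions

We have shown that constant rates suffice for order-optimal mistake bounds on windows. Among deterministic linear-span learners with $k$ weight vectors, in dimension at least $2k+2$, no schedule or nonlinear output rule improves on a suitable Constant Rate Cascade by more than an absolute factor at any margin up to $1/20$. What governs performance is the number of stored vectors. Novikoff's order of magnitude holds on all windows down to margin $\gamma_0$ with logarithmically many vectors in $1/\gamma_0$, and it requires that many. The cascade attains these bounds with a single hyperplane, and they extend to the soft margin. We have not optimised the constants, and learners which leave the linear span are outside the scope of the lower bound.
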